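\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\ihead}[1]{\medskip\noindent\textit{#1}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{A Density Theorem and Sharp Existence Conditions for Radner Equilibria with Infinitely Many States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Radner's economy with asymmetric information on an arbitrary probability space. There are finitely many agents and goods, plans are bounded, and preferences are convex, strictly monotone and suitably continuous. Endowments are bounded, bounded away from zero, and not necessarily known to their owners. With free disposal, an equilibrium with integrable prices exists for a norm dense set of endowments, whatever the information structure. With at least two goods, it exists for a residual set of endowments, for all preferences, if and only if each agent considers only countably many signal profiles possible. It exists in every economy if and only if each agent considers only finitely many possible. We also characterize existence in every economy without free disposal, when agents know their endowments and prices may have any sign. Finally, economies with continuous signals and endowments on a compact metric state space always have a free disposal equilibrium whose prices are measures.
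\end{abstract}

\section*{1. Introduction}

Arrow and Debreu [2] found competitive equilibria as the equilibria of an abstract economy in which an additional player chooses the prices. Radner [15] added private information to their model. Contracts are signed before the state of nature is known, and each agent must choose a plan that is measurable with respect to his own information. With finitely many states, the classical existence proofs still apply. With infinitely many states and symmetric information, Bewley [4] proved that there is an equilibrium whose price is an integrable function of the state.

No such theorem holds when information is asymmetric and there are infinitely many states. Podczeck, Tourky and Yannelis [14] showed that equilibria can fail to exist even for risk averse expected utility maximizers (see the accounts in [9] and [12]). Herv\'es-Beloso, Martins-da-Rocha and Monteiro [9] proved existence when each agent observes an arbitrary public signal and a private signal with finitely many values. They regarded a general theorem as out of reach. Klishchuk [12] obtained existence results for independent information and for a commonly known total endowment. As far as we know, no necessary and sufficient condition has been given.

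Herv\'es-Beloso and Patriche [10] write Radner's model, with finitely many states, as an abstract economy with a budget constraint and an information constraint. They let the information be refined by market signals that need not be fully revealing. This suggests a question which becomes substantial when the state space is infinite: how much must the agents know about each other's signals, from whatever source, for the market to have an equilibrium?

We answer this question for a given information structure in Bewley's setting. Plans are bounded, and endowments are bounded and bounded away from zero. Preferences are convex, strictly monotone and continuous in the sense of Definition 2.3. As in [10], they need not be ordered, and an endowment need not be measurable for its owner; if it is, we call it private. With free disposal and integrable prices, we prove the following.

\begin{itemize}
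\item For \emph{every} information structure and all preferences, an equilibrium exists for a norm dense set of endowments (Theorem 4.1).
\item With at least two goods, an equilibrium exists in every economy if and only if the information is \emph{locally finite}, which means that each agent considers only finitely many signal profiles possible (Theorem 4.2). This remains true if endowments are required to be private.
\item With at least two goods, an equilibrium exists for a residual set of endowments, for all preferences, if and only if the information is \emph{locally countable} (Theorem 4.3).
\end{itemize}

Local finiteness includes the information structures of [9], but it requires no public signal and allows atomless private signals. Two further results complete the picture. Without free disposal, with private endowments, at least two goods and prices of any sign, existence in every economy is equivalent to local finiteness together with a closedness condition (Theorem 4.4). For two agents, that condition says that common knowledge is reached in a bounded number of steps. If the state space is compact metric, and signals and endowments are continuous, a free disposal equilibrium always exists once prices are allowed to be countably additive measures (Theorem 4.5).

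Several ideas come from earlier work. The passage to the limit from finite dimensional economies is due to Bewley [4], and to Florenzano [7] for non-ordered preferences. Back [3] showed that restricted consumption sets can prevent prices from being integrable. Rockafellar and Wets [17], [18] studied singular multipliers and measure multipliers caused by information constraints in stochastic programming. Our density theorem uses summable perturbations in the manner of the variational principles in [5] and [6]. Since no single function is being optimized, each perturbation has to control all equilibria at once.

Section 2 fixes the notation and introduces the two conditions on information. Section 3 proves the approximation theorem behind the density result. Section 4 contains the model, the counterexamples and the existence theorems.

\section*{2. Preliminaries and Notation}

Let $(\Omega,\F,\mu)$ be a probability space, with expectation $\E$. The set of agents is $I=\{1,\dots,n\}$, $n\ge2$, and there are $\ell\ge 1$ goods. An \emph{information structure} is a family $(\F_i)_{i\in I}$ of sub-$\sigma$-algebras which contain the null sets and together generate $\F$. Relations between events or random variables hold up to null sets unless we say otherwise. We write $A_k\downarrow\emptyset$ if the events $A_k$ decrease to a null set.

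Let $L=L^\infty(\Omega,\F,\mu;\R^\ell)$, with the norm $\|v\|=\max_h\|v^h\|_\infty$, and let $\one\in L$ be the constant $(1,\dots,1)$. Let $L_i$ be the subspace of $\F_i$-measurable elements, $X_i$ its positive cone, and $X=\prod_iX_i$. These sets are weak* closed. An \emph{endowment profile} is an element $e=(e_i)$ of $\En=(\operatorname{int}L_+)^n$, and $\bar e=\sum_ie_i$. The set of \emph{private} profiles is $\En_0=\En\cap X$. Both sets carry the norm topology and are Baire spaces.

We denote by $\Delta$ the weak* compact set of positive linear functionals $\pi$ on $L$ with $\pi(\one)=1$, and we abbreviate $\pi(1_A\one)$ to $\pi(A)$. A functional is \emph{integrable} if it has the form $v\mapsto\E[\pi\cdot v]$ with $\pi\in L^1(\mu;\R^\ell)$, and we then identify it with its density. The integrable functionals form a norm closed subspace of $L^*$. By the Radon--Nikodym theorem, $\pi\in\Delta$ is integrable if and only if $\pi(A_k)\to0$ whenever $A_k\downarrow\emptyset$.

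\head{Lemma 2.1} (Gale and Mas-Colell [8]) \textit{Let $Y$ be the product of finitely many nonempty compact convex subsets $Y_j$ of Euclidean spaces. Let the maps $\Gamma_j:Y\rightrightarrows Y_j$ have convex, possibly empty, values and open lower sections, and suppose that $y_j\notin\Gamma_j(y)$ for all $y$. Then there is $y\in Y$ with $\Gamma_j(y)=\emptyset$ for all $j$.}\medskip

For $A\in\F$, let $[A]_i=\{\E[1_A|\F_i]>0\}$. This is the smallest event of $\F_i$ containing $A$: it is the event that agent $i$ considers $A$ possible. The operation commutes with countable unions, and $[A\cap H]_i=[A]_i\cap H$ for $H\in\F_i$. For a bounded random variable $f$, let $\inf_if$ be its greatest $\F_i$-measurable minorant.

For $W\in\F$ and a $\sigma$-algebra $\G\subseteq\F$, put
\[
N_i(W,\G)=\operatorname*{ess\,sup}_{\alpha}\ \sum_{A\in\alpha}1_{[A\cap W]_i},\qquad N_i(W)=N_i(W,\F),
\]
where $\alpha$ runs over the finite partitions of $\Omega$ into events of $\G$. The sums increase under refinement, so the supremum is the limit of an increasing sequence of them. The variable $N_i(W)$ is $\F_i$-measurable, and it is monotone and subadditive in $W$. It counts the signal profiles in $W$ that agent $i$ considers possible.

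\head{Definition 2.1} The information structure is \emph{locally finite on} $W$ if $N_i(W)<\infty$ almost surely for every $i$. It is \emph{locally finite} if this holds for $W=\Omega$.

\head{Definition 2.2} The information structure is \emph{locally countable} if $\Omega$ is the union of an increasing sequence of events on each of which it is locally finite.

\head{Lemma 2.2}
\textit{1) If $N_i(W)<\infty$ almost surely and $W\supseteq A_k\downarrow\emptyset$, then $[A_k]_i\downarrow\emptyset$.}

\textit{2) If $N_i(W,\G)=\infty$ on $B\in\F_i$ and $\varepsilon>0$, there is $A\in\G$ with $\mu(A)<\varepsilon$ and $[A\cap W]_i\supseteq B$.}

\textit{3) In the definition of $N_i(W,\G)$ it suffices to use partitions from an algebra that generates $\G$. In particular, $N_i(\Omega)\le\prod_jN_i(\Omega,\F_j)$.}

\textit{4) If the structure is not locally finite, there are agents $a\ne b$, a non-null $B\in\F_b$ and an $\F_a$-measurable $\psi$ such that $0<\psi\le1$ and $\inf_b\psi=0$ on $B$.}

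\ihead{Proof} 1) The events $D_m=A_m\setminus A_{m+1}$ are disjoint, so $\sum_m1_{[D_m]_i}\le N_i(W)<\infty$. Hence $[A_k]_i=\bigcup_{m\ge k}[D_m]_i$ decreases to a null set.

2) Let $0<\delta<1$ and choose $K$ with $(1-\delta)^K<\delta$. Choose a partition whose sum is at least $K$ on $B$, except on a set of measure less than $\delta$. Form a random union $A$ of its cells by keeping each cell independently with probability $\delta$. The mean of $\mu(A)+\mu(B\setminus[A\cap W]_i)$ is less than $3\delta$, so some realization $A_\delta$ makes this quantity less than $3\delta$. Take the union of the sets $A_{\delta_m}$ for a sequence with $\sum_m3\delta_m<\varepsilon$.

3) A finite partition in $\G$ is a limit in measure of partitions from the algebra. Along a subsequence, the conditional probabilities of the corresponding sets $A\cap W$ converge almost surely, and a sequence with a positive limit is eventually positive. This proves the first claim. For the second, use common refinements of partitions from $\F_1,\dots,\F_n$ and the inclusion $[\bigcap_jA_j]_i\subseteq\bigcap_j[A_j]_i$.

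4) By 3), there are $a,b$ such that $N_b(\Omega,\F_a)=\infty$ on a non-null $B\in\F_b$. Since $N_b(\Omega,\F_b)=1$, we have $a\ne b$. By 2), there are $D_k\in\F_a$ with $\mu(D_k)<2^{-k}$ and $[D_k]_b\supseteq B$. Put $\psi=(1+\sum_kk1_{D_k})^{-1}$, which is positive by the Borel--Cantelli lemma. The inequality $\inf_b\psi\le1/k$ holds on $D_k$, and therefore on $[D_k]_b\supseteq B$. \qed

If each $\F_i$ is generated by a Euclidean signal $s_i$, apply 3) to dyadic partitions. It shows that local finiteness means that the conditional law of $(s_1,\dots,s_n)$ given each $s_i$ has finite support almost surely. No uniform bound on the size of the support is required.

\ihead{Example 2.1} a) A public signal together with finitely valued private signals, as in [9], gives a locally finite structure.

b) Let $\Omega=\{1,2,\dots\}$, with all states of positive probability. The partitions $\{1,2\},\{3,4\},\dots$ and $\{1\},\{2,3\},\dots$ of Rubinstein's electronic mail game [19] give a locally finite structure.

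c) Let $s_1$ be uniform on $\R/\mathbb Z$ and let $\theta$ be irrational. Let $s_2$ be $s_1$ or $s_1+\theta$, according to an independent fair coin. Then $N_1(\Omega)=N_2(\Omega)=2$. Here, as in b), the $\sigma$-algebras $\F_i$ are infinite and $\F_1\cap\F_2$ is trivial, so the structure is not of type a).

d) Every structure on a countable state space is locally countable.

e) If the conditional law of $s_a$ given $s_b$ is atomless, then $N_b(W,\F_a)=\infty$ on $[W]_b$ for every $W$. Such a structure is not locally countable.

\head{Definition 2.3} A preference map $P_i:X\rightrightarrows X_i$ is \emph{standard} if:

(P1) $P_i(x)$ is convex and $x_i\notin P_i(x)$;

(P2) $x_i+v\in P_i(x)$ for every nonzero $v\in X_i$;

(P3) if $y\in P_i(x)$ and a bounded sequence in $X_i$ converges almost surely to $y$, then its terms eventually belong to $P_i(x)$;

(P4) for each $y\in X_i$, the set $\{x:y\in P_i(x)\}$ meets every bounded subset of $X$ in a relatively weak* open set.

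\ihead{Example 2.2} Let $U_i$ be quasi-concave, strictly increasing and continuous along bounded almost surely convergent sequences. Then $P_i(x)=\{y:U_i(y)>U_i(x_i)\}$ is standard. For (P4), note that the intersection of an upper contour set with a ball is convex and closed in $L^1$, hence weak* closed. This covers $U_i(y)=\E[u_i(\omega,y(\omega))]$ whenever $u_i$ is continuous, concave and strictly increasing in the bundle and integrable in $\omega$.

\section*{3. A New Approximation Theorem}

In this section, standard preferences and a profile $e\in\En$ are fixed. We first solve an abstract economy whose players are the consumers, a price player and a fictitious supplier.

\head{Lemma 3.1} \textit{Let $V$ be a linear subspace of $L$ containing every $e_i$. Let $Z_i\subseteq X_i\cap V$ and $C\subseteq V$ be convex sets containing $0$. Let $Q$ be a nonempty convex set of linear functionals on $V$, compact for pointwise convergence, with $q(e_i)\ge0$ for all $q\in Q$ and all $i$. Suppose that}
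\[
\Phi=\Big\{(z,v,c)\in\prod_iZ_i\times C\times\R_+:\ q\Big(\bar e+v-\sum_iz_i\Big)\ge c\ \text{ for all }q\in Q\Big\}
\]
\textit{is bounded. Then there are $(x,v,c)$ in the weak* closure of $\Phi$ and $\pi\in Q$ such that $\pi(u)\le c$ for all $u\in C$, and $\pi(y)\ge\pi(e_i)$ for all $i$ and all $y\in P_i(x)\cap Z_i$.}

\ihead{Proof} Let $\alpha=(Y_1,\dots,Y_n,Y_0)$ be a family of polytopes containing $0$, with $Y_i\subseteq Z_i$ and $Y_0\subseteq C$. Consumer $i$ chooses $z_i\in Y_i$, the supplier chooses $v\in Y_0$, and the price player chooses $q\in Q$. We restrict $q$ to the span of the polytopes and the endowments, so that all strategy sets are finite dimensional. Put
\[
\Gamma_i(z,v,q)=\begin{cases}\{y\in Y_i:q(y)<q(z_i)\}&\text{if }q(z_i)>q(e_i),\\ \{y\in Y_i\cap P_i(z):q(y)<q(e_i)\}&\text{otherwise.}\end{cases}
\]
The lower section of $\Gamma_i$ at $y$ is
\[
\{q(z_i)>q(e_i),\ q(y)<q(z_i)\}\ \cup\ \{y\in P_i(z),\ q(y)<q(e_i)\},
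\]
which is open by (P4). The supplier prefers those $u\in Y_0$ with $q(u)>q(v)$. The price player prefers those functionals that give $\sum_iz_i-\bar e-v$ a larger value than $q$ does.

Lemma 2.1 gives a point $(x^\alpha,v^\alpha,\pi^\alpha)$ at which all preferred sets are empty. Since $0\in Y_i$, we have $\pi^\alpha(x_i^\alpha)\le\pi^\alpha(e_i)$. Moreover, $\pi^\alpha(y)\ge\pi^\alpha(e_i)$ for $y\in Y_i\cap P_i(x^\alpha)$, and $c^\alpha:=\pi^\alpha(v^\alpha)=\max_{Y_0}\pi^\alpha\ge0$. For every $q\in Q$,
\[
q\Big(\bar e+v^\alpha-\sum_ix_i^\alpha\Big)\ge\pi^\alpha\Big(\bar e+v^\alpha-\sum_ix_i^\alpha\Big)\ge c^\alpha,
\]
so $(x^\alpha,v^\alpha,c^\alpha)\in\Phi$.

Direct the families $\alpha$ by inclusion, and let $(x,v,c,\pi)$ be the limit of a convergent subnet. Each $u\in C$ eventually lies in $Y_0$, so $\pi(u)\le c$. By (P4), each $y\in P_i(x)\cap Z_i$ eventually lies in $Y_i\cap P_i(x^\alpha)$, so $\pi(y)\ge\pi(e_i)$. \qed

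For a weak* compact convex set $C\subseteq L$ containing $0$, put $h_C(\pi)=\sup_{u\in C}\pi(u)$. This quantity is nonnegative and additive in $C$.

\head{Definition 3.1} A pair $(x,\pi)\in X\times\Delta$ is a \emph{$C$-quasi-equilibrium} if $\pi(y)\ge\pi(e_i)$ for all $i$ and all $y\in P_i(x)$, and if, for some $v\in C$,
\begin{equation}
\sum_ix_i\le\bar e+v-h_C(\pi)\one. \tag{1}
\end{equation}
When $C=\{0\}$, we call it a \emph{quasi-equilibrium}.

\head{Lemma 3.2} \textit{A $C$-quasi-equilibrium exists. Every $C$-quasi-equilibrium satisfies $\pi(x_i)=\pi(e_i)$, $\pi(v)=h_C(\pi)$, and $\pi(y)>\pi(e_i)$ for $y\in P_i(x)$.}

\ihead{Proof} Apply Lemma 3.1 with $V=L$, $Z_i=X_i$ and $Q=\Delta$. The set $\Phi$ is then defined by $\sum_iz_i\le\bar e+v-c\one$ and is weak* compact. Since $c\ge h_C(\pi)$, we obtain (1).

For any $C$-quasi-equilibrium, $x_i+t\one\in P_i(x)$ for all $t>0$, so $\pi(x_i)\ge\pi(e_i)$. Applying $\pi$ to (1) gives the two equalities. If $y\in P_i(x)$, then $(1-1/k)y\in P_i(x)$ for large $k$ by (P3). Since $\pi(e_i)>0$, it follows that $\pi(y)>\pi(e_i)$. \qed

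The price found in Lemma 3.2 need not be integrable. We now construct an arbitrarily small set $C$ for which it has to be.

\head{Theorem 3.1} \textit{For every information structure, all standard preferences, every $e\in\En$ and every $\varepsilon>0$, there are $x\in X$, an integrable $\pi\in\Delta$ and $r\in L$ such that:}

\textit{1) $\pi(x_i)=\pi(e_i)$ and $\pi(y)>\pi(e_i)$ for all $i$ and all $y\in P_i(x)$;}

\textit{2) $\sum_ix_i\le\bar e+r$, $\ \|r\|\le\varepsilon$ and $\pi(r)=0$.}

\ihead{Proof} For a finite algebra $\A\subseteq\F$, let
\[
K_\A=\{u\in L:\|u\|\le1,\ \E[u|\A]=0\},\qquad h_\A=h_{K_\A}.
\]
The set $K_\A$ is convex and weak* compact. If $\|v\|\le1$, then $\pm(v-\E[v|\A])/2\in K_\A$. The functional $v\mapsto\pi(\E[v|\A])$ has a simple density. Hence
\begin{equation}
\operatorname{dist}(\pi,L^1)\le2h_\A(\pi)\quad\text{in the norm of }L^*. \tag{2}
\end{equation}

\emph{Claim.} Let $C\ni0$ be convex and weak* compact, and let $\delta,\rho>0$. There is a finite algebra $\A$ with the following property. For every convex weak* compact set $D\ni0$ in the closed ball of radius $\rho$, every $(C+\delta K_\A+D)$-quasi-equilibrium satisfies $\delta h_\A(\pi)\le2\rho$.

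Suppose the claim is false. For each $\A$, choose a set $D$ and a pair $(x^\A,\pi^\A)$ that violate it. By (1), there are $w^\A\in C$ and $u^\A\in K_\A$ with
\[
\sum_ix_i^\A\le\bar e+w^\A+\delta u^\A+\rho\one-\big(h_C(\pi^\A)+2\rho\big)\one .
\]
Direct the algebras by inclusion. The bounded net $u^\A$ tends weak* to $0$, because $\E[u^\A1_A]=0$ as soon as $A\in\A$. Along a subnet, $x^\A\to x$ and $w^\A\to w\in C$ weak*, and $h_C(\pi^\A)\to\gamma$. Therefore
\[
\sum_ix_i\le\bar e+w-(\gamma+\rho)\one .
\]
Fix $0<t<\rho/n$. By (P2) and (P4), eventually $x_i+t\one\in P_i(x^\A)$ for all $i$. Then
\[
\pi^\A(\bar e)\le\sum_i\pi^\A(x_i+t\one)\le\pi^\A(\bar e)+h_C(\pi^\A)-\gamma-\rho+nt .
\]
In the limit, $\rho\le nt$. This contradiction proves the claim.

Put $\delta_k=\varepsilon2^{-k^2-1}$ and $\rho_k=\sum_{j>k}\delta_j$ for $k\ge1$. Then $\sum_k\delta_k<\varepsilon/2$ and $\rho_k/\delta_k\to0$. Choose $\A_k$ recursively, by applying the claim to the set $\sum_{j<k}\delta_jK_{\A_j}$ and the numbers $\delta_k,\rho_k$. Let
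\[
C=\sum_{k\ge1}\delta_kK_{\A_k}.
\]
This set and its tails are convex and weak* compact, being continuous affine images of products of such sets.

Let $(x,\pi)$ be a $C$-quasi-equilibrium. For each $k$, the tail $\sum_{j>k}\delta_jK_{\A_j}$ is an admissible set $D$, so $h_{\A_k}(\pi)\le2\rho_k/\delta_k$. By (2), $\pi$ is integrable. Take $v$ as in (1) and put $r=v-h_C(\pi)\one$. Then $\|r\|\le\varepsilon$, and the other assertions follow from Lemma 3.2. \qed

Thus, at the true endowments and at an integrable price, all agents can optimize exactly while excess demand is at most $\varepsilon$, uniformly in the state.

\section*{4. Applications to Equilibrium Theory}

\subsection*{4.1 The Model}

Fix an information structure. An \emph{economy} is a family of standard preference maps together with a profile $e\in\En$.

\head{Definition 4.1} An \emph{equilibrium} is a pair $(x,\pi)$, with $x\in X$ and $\pi\in L^1(\mu;\R^\ell_+)$, such that:

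1) $\sum_ix_i\le\bar e$;

2) for each $i$, $\pi(x_i)\le\pi(e_i)$, and $y\in P_i(x)$ implies $\pi(y)>\pi(e_i)$.

\head{Definition 4.2} Let $e\in\En_0$. An \emph{exact equilibrium} is a pair $(x,\pi)$, with $x\in X$ and $\pi\in L^1(\mu;\R^\ell)$ of any sign, that satisfies 2) and $\sum_ix_i=\bar e$.\medskip

The second notion is of interest because contracts with free disposal need not be incentive compatible; see [1]. By Lemma 3.2, a quasi-equilibrium with an integrable price is an equilibrium.

\ihead{Remark 4.1} At an equilibrium of either kind, (P2) gives $\pi(v)>0$ for every nonzero $v\in X_i$, and $\pi(x_i)=\pi(e_i)>0$. Consequently $\pi\cdot(\bar e-\sum_ix_i)=0$ almost surely. If agent $i$ has a concave utility $U_i$, the Lagrange multiplier theorem [13, Section 8.3] gives $a_i>0$ such that $x_i$ maximizes $a_iU_i-\pi$ on $X_i$. Suppose further that $U_i(y)=\E[u_i(\omega,y(\omega))]$, where $u_i$ is $\F_i$-measurable in $\omega$ and has bounded continuous partial derivatives in the bundle. Varying $x_i^h$ on events of $\F_i$ then gives
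\begin{equation}
\E[\pi^h|\F_i]\ge a_i\,\partial_hu_i(\cdot,x_i),\quad\text{with equality on }\{x_i^h>0\}. \tag{3}
\end{equation}

\ihead{Remark 4.2} Suppose that $e\in\En_0$, that the utilities $U_i$ are linear, and that $\sum_iU_i(x_i)\le\sum_iU_i(e_i)$ at an equilibrium of either kind. Each $e_i$ is affordable, so $U_i(x_i)=U_i(e_i)$ and $e_i$ is optimal too. Since $e_i$ is interior to $X_i$ in $L_i$, the restriction of $\pi$ to $L_i$ is a positive multiple of $U_i$.

\subsection*{4.2 Examples of Economies without Equilibria}

We call a utility \emph{classical} if it has the form $\E[u_i(y)]$, with $u_i$ independent of the state, smooth, strictly concave and strictly increasing. In the first example, one agent wants as much of a good as he can be sure to receive, and that bound is almost never attained.

\head{Proposition 4.1} \textit{Let $\ell\ge2$, $b\in I$, and let $B\in\F_b$ be non-null. There are classical utilities for which no equilibrium exists whenever $\one\le e_i\le2\cdot\one$ for all $i$ and $\bar e^{\,1}>\inf_b\bar e^{\,1}$ almost surely on $B$.}

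\ihead{Proof} Let $\varphi(t)=t+\log(1+t)$, so that $1\le\varphi'\le2$, and let $0<\delta<\mu(B)/(8\ell n^2)$. Put
\[
u_b(y)=\sum_h\varphi(y^h),\qquad u_j(y)=\delta\varphi(y^1)+\sum_{h\ge2}\varphi(y^h)\quad(j\ne b).
\]
Suppose that $(x,\pi)$ is an equilibrium. By (3) and $x_b\le2n\one$, for every $j$,
\[
a_j\le\E[\pi^2]\le\pi(e_b)=\pi(x_b)=a_b\,\E[\nabla u_b(x_b)\cdot x_b]\le4\ell n\,a_b .
\]
On $B$ we have $x_b^1\le\inf_b\bar e^{\,1}<\bar e^{\,1}$. Where $\pi^1>0$, all of good 1 is consumed. Hence $B\cap\{\pi^1>0\}\subseteq\bigcup_{j\ne b}\{x_j^1>0\}$. Using (3) again,
\[
a_b\,\mu(B)\le\E[\pi^11_B]\le\sum_{j\ne b}\E\big[\pi^11_{\{x_j^1>0\}}\big]\le2\delta\sum_{j\ne b}a_j\le8\delta\ell n^2a_b .
\]
This contradicts the choice of $\delta$. \qed

In the second example, no private endowment profile has an equilibrium.

\ihead{Example 4.1} Let $\mu$ be uniform on $\{(s,t):0\le s\le t\le1\}$, and let $n=2$, $\ell=1$. Agent 1 observes $s$ and agent 2 observes $t$. Their utilities are $U_1(y)=\int_0^1y(s)\,ds$ and $U_2(y)=\int_0^1y(t)\,dt$, which are standard by Example 2.2.

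Let $e\in\En_0$, let $(x,\pi)$ be an equilibrium, and put $z_i=x_i-e_i$. For almost every $\tau\in(0,1)$, we have $z_1(s)+z_2(s+\tau)\le0$ for almost every $s<1-\tau$. Integrating and letting $\tau\to0$ gives $U_1(z_1)+U_2(z_2)\le0$. By Remark 4.2, both marginals of the nonzero measure $\pi\,d\mu$ are uniform. Hence $\E[(t-s)\pi]=0$, which is impossible because $t>s$ almost surely.

\subsection*{4.3 The Existence of Equilibria with Free Disposal}

\head{Theorem 4.1} \textit{For every information structure and all standard preferences, the profiles that have an equilibrium are dense in $\En$. It suffices to perturb the endowment of one prescribed agent. In particular, if $\F_i=\F$ for some $i$, the private profiles that have an equilibrium are dense in $\En_0$.}

\ihead{Proof} Take $x,\pi,r$ from Theorem 3.1, with $\varepsilon$ small, and add $r$ to the endowment of the prescribed agent. The new profile lies in $\En$. No budget set changes, since $\pi(r)=0$, so $(x,\pi)$ is an equilibrium for the new profile. \qed

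Example 4.1 shows that density in $\En_0$ can fail when nobody is fully informed. The next lemma explains the role of local finiteness.

\head{Lemma 4.1}
\textit{1) Let $x\in X$, and let $\pi$ be a linear functional on $L_i$ that is nonnegative on $X_i$, with $\pi(\one)=1$ and $\pi(y)\ge\pi(x_i)$ for all $y\in P_i(x)$. If $H_k\downarrow\emptyset$ in $\F_i$, then $\pi(x_i1_{H_k})\to0$.}

\textit{2) Let $(x,\pi)$ be a quasi-equilibrium, and let the structure be locally finite on $W$. If $W\supseteq A_k\downarrow\emptyset$, then $\pi(A_k)\to0$.}

\ihead{Proof} 1) Let $t>0$. By (P2) and (P3), $(x_i+t\one)1_{\Omega\setminus H_k}\in P_i(x)$ for large $k$. Hence $\pi(x_i)\le\pi(x_i)-\pi(x_i1_{H_k})+t$.

2) By Lemma 2.2, $[A_k]_i\downarrow\emptyset$ for each $i$. By Lemma 3.2, $\pi(\bar e-\sum_ix_i)=0$. Therefore, by 1),
\[
\pi(\bar e1_{A_k})\le\sum_i\pi(x_i1_{[A_k]_i})\to0 .
\]
The conclusion follows because $\bar e$ is bounded away from zero. \qed

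\head{Theorem 4.2} \textit{Let $\ell\ge2$. The following are equivalent:}

\textit{1) the information structure is locally finite;}

\textit{2) every economy has an equilibrium;}

\textit{3) every economy with classical utilities and private endowments has an equilibrium.}

\noindent\textit{The implication from 1) to 2) also holds for $\ell=1$.}

\ihead{Proof} Under 1), the quasi-equilibrium given by Lemma 3.2 has an integrable price by Lemma 4.1. This proves 2), and 2) implies 3).

If 1) fails, take $a,b,B,\psi$ from Lemma 2.2. Let $e_a^1=1+\psi$, and let all other endowment coordinates equal $1$. These endowments are private, and $\bar e^{\,1}=n+\psi>n=\inf_b\bar e^{\,1}$ on $B$. By Proposition 4.1, 3) fails. \qed

\ihead{Remark 4.3} The implication from 1) to 2) does not depend on bounded plans. Let $X_i$ be the positive cone of $L^p(\F_i;\R^\ell)$, $1\le p<\infty$, and let $e_i\in X_i$ be strictly positive. In (P3) and (P4), read ``order bounded'' for ``bounded'' and ``weakly'' for ``weak*''. Let $V$ be the ideal generated by $\bar e$, let $Z_i=X_i\cap V$, and let $Q$ consist of the positive functionals on $V$ with $q(\bar e)=1$.

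Order intervals are weakly compact, so the proofs of Lemmas 3.1, 3.2 and 4.1 apply with $C=\{0\}$, with $x_i+te_i$ in place of $x_i+t\one$, and with preferred plans taken in $Z_i$. They give a measurable price $\pi\ge0$ with $\E[\pi\cdot\bar e]=1$. An affordable $y\in P_i(x)$ is excluded by applying (P3) to $(1-1/k)(y\wedge ke_i)$. No properness assumption is used, but $\pi$ need not belong to the dual of $L^p$.

\head{Theorem 4.3}
\textit{1) If the information structure is locally countable, then, for all standard preferences, the profiles that have an equilibrium contain a dense $G_\delta$ subset of $\En$. If each $\F_i$ is generated by a countable partition, the same is true in $\En_0$.}

\textit{2) If the structure is not locally countable and $\ell\ge2$, there are classical utilities and a nonempty open set $O\subseteq\En$ such that the profiles without an equilibrium contain a dense $G_\delta$ subset of $O$.}

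\ihead{Proof} 1) Take $W_m\uparrow\Omega$ as in Definition 2.2, and put $A_m=\Omega\setminus W_m$. For $\eta>0$, let $S_{m,\eta}$ be the set of profiles that have a quasi-equilibrium with $\pi(A_m)\ge\eta$.

This set is closed. Indeed, let profiles in $S_{m,\eta}$ converge in norm to $e$, and take a weak* cluster point $(x,\pi)$ of the corresponding quasi-equilibria. Feasibility and $\pi(A_m)\ge\eta$ pass to the limit. By (P4) and the norm convergence of the endowments, so does the inequality $\pi(y)\ge\pi(e_i)$ for $y\in P_i(x)$.

We show that the open set $G_\eta=\bigcup_m(\En\setminus S_{m,\eta})$ is dense. Fix $e$ and $\varepsilon>0$, and let $e^{(m)}$ be obtained by adding $\varepsilon1_{A_m}\one$ to $e_1$. Suppose that $e^{(m)}\in S_{m,\eta}$ for every $m$, with quasi-equilibria $(x^{(m)},\pi^{(m)})$. Let $x$ be a weak* cluster point of $x^{(m)}$. Since $e^{(m)}\to e$ weak*, we have $\sum_ix_i\le\bar e$. For $t>0$, (P2) and (P4) give an $m$ with $x_i+t\one\in P_i(x^{(m)})$ for all $i$. Then
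\[
\pi^{(m)}(\bar e)+nt\ge\sum_i\pi^{(m)}(x_i+t\one)\ge\sum_i\pi^{(m)}(e_i^{(m)})\ge\pi^{(m)}(\bar e)+\varepsilon\eta .
\]
This is false for small $t$. Hence some $e^{(m)}$ lies in $G_\eta$.

Now let $e\in\bigcap_kG_{1/k}$, and let $(x,\pi)$ be a quasi-equilibrium for $e$. Then $\inf_m\pi(A_m)=0$. If $D_k\downarrow\emptyset$, Lemma 4.1 applied to $D_k\cap W_m$ gives $\limsup_k\pi(D_k)\le\pi(A_m)$ for every $m$. So $\pi$ is integrable.

For countable partitions, let $A_{i,m}$ be the union of the cells of agent $i$ after the first $m$, and put $A_m=\bigcup_iA_{i,m}$. The complement of $A_m$ is a finite union of atoms of $\F$. The same proof works in $\En_0$ if we add $\varepsilon1_{A_{i,m}}\one$ to each $e_i$.

2) Let $R_i$ be the complement of the essential union of the events $W$ with $N_i(W)<\infty$ almost surely. If every $R_i$ were null, subadditivity and monotonicity would make the structure locally countable. So some $R=R_b$ is non-null. Put $B=[R]_b$. We have
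\begin{equation}
N_b(W)=\infty\ \text{ on }[W]_b\quad\text{for every }W\subseteq R. \tag{4}
\end{equation}
Otherwise, $W'=W\cap\{N_b(W)<\infty\}$ would be a non-null subset of $R$ with $N_b(W')<\infty$.

Take the utilities given by Proposition 4.1 for $b$ and $B$. Let $O$ be the open ball of radius $1/(16n)$ around the profile with $e_1^1=\frac32-\frac141_R$ and all other coordinates equal to $\frac32$. For $e\in O$, write $f=\bar e^{\,1}$ and $g=\inf_bf$. Let $O_k$ be the set of $e\in O$ such that
\[
\mu(B\cap\{f<g+\gamma\})<1/k\quad\text{for some }\gamma>0 .
\]
It is open, since $\inf_b$ is $1$-Lipschitz for the sup norm.

To see that $O_k$ is dense in $O$, fix $e\in O$ and a small $\varepsilon\in(0,\frac18)$, and put $W=B\cap\{f<g+\varepsilon\}$. We have $g\le\frac{3n}2-\frac3{16}$ on $R$, hence on $B$, while $f\ge\frac{3n}2-\frac1{16}$ outside $R$. Thus $W\subseteq R$. Also $[W]_b=B$, since otherwise $g$ could be increased on $B\setminus[W]_b$. By (4) and Lemma 2.2, there is $A$ with $\mu(A)<1/k$ and $[A\cap W]_b=B$.

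Lower $e_1^1$ by $2\varepsilon$ on $A$, and let $f',g'$ be the new functions. On $A\cap W$ we have $f'<g-\varepsilon$, so $g'\le g-\varepsilon$ on $B$. On $B\setminus A$ we have $f'=f\ge g\ge g'+\varepsilon$. Hence the new profile lies in $O_k$.

If $e\in\bigcap_kO_k$, then $f>g$ almost surely on $B$, and Proposition 4.1 shows that there is no equilibrium. \qed

\ihead{Remark 4.4} In the situation of Example 2.1 e), part 2) also holds in $\En_0$. In its proof, take $R=\Omega$, apply Lemma 2.2 with $\G=\F_a$, and lower $e_a^1$ instead of $e_1^1$.

\subsection*{4.4 The Existence of Equilibria without Free Disposal}

Define $S:L^1(\F)\to\prod_iL^1(\F_i)$ by $Sf=(\E[f|\F_i])_i$. Its adjoint sends $(v_i)\in\prod_iL^\infty(\F_i)$ to $\sum_iv_i$. By the closed range theorem [20, Chapter 4], $L_1+\dots+L_n$ is norm closed if and only if the range of $S$ is the whole annihilator of $\ker S^*$.

For an event $A$, let $TA=\bigcup_i[A]_i$ be the event that somebody considers $A$ possible. For an integer $r\ge1$, put
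\[
\chi=\frac1r\sum_{m=0}^{r-1}1_{T^mA},\qquad\chi_i=\frac1r\sum_{m=0}^{r-1}1_{[T^mA]_i}.
\]
The function $\chi_i$ is $\F_i$-measurable. Since $T^mA\subseteq[T^mA]_i\subseteq T^{m+1}A$, we have
\begin{equation}
\chi\le\chi_i\le\chi+1/r,\qquad1_A\le\chi_i\le1_{[T^{r-1}A]_i}. \tag{5}
\end{equation}

\head{Theorem 4.4} \textit{Let $\ell\ge2$. Every economy with private endowments has an exact equilibrium if and only if the information structure is locally finite and $L_1+\dots+L_n$ is norm closed in $L$.}

\ihead{Proof} \emph{Sufficiency.} Let $V=\sum_iL_i$. By the open mapping theorem, there is $\kappa$ such that each $v\in V$ is a sum of elements $v_i\in L_i$ with $\|v_i\|\le\kappa\|v\|$. A linear functional $q$ on $V$ that is nonnegative on every $X_i$ therefore satisfies $|q(v)|\le n\kappa\,q(\one)\|v\|$. So the set $Q$ of such functionals with $q(\one)=1$ is compact.

The cone $\sum_iX_i$ is norm closed, because the summands of a bounded sequence in it are bounded and have weak* cluster points. By separation, it equals $\{v\in V:q(v)\ge0\text{ for all }q\in Q\}$. Apply Lemma 3.1 with $Z_i=X_i$ and $C=\{0\}$. The set of pairs $(z,d)\in X\times X$ with $\sum_i(z_i+d_i)=\bar e$ is weak* compact. We thus obtain such a pair $(x,d)$, and $\pi\in Q$ with $\pi(y)\ge\pi(e_i)$ on $P_i(x)$.

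As in Lemma 3.2, it follows that $\pi(x_i)=\pi(e_i)$, $\pi(d_i)=0$, and $\pi(y)>\pi(e_i)$ on $P_i(x)$. By (P2), $d_i=0$, so $\sum_ix_i=\bar e$.

Next, let $A_k\downarrow\emptyset$ in $\F_j$. Fix $r$ and form $\chi,\chi_i$ for $A=A_k$. Put $z_i=e_i-x_i$. Since $\sum_iz_i=0$, (5) gives
\[
\Big\|\sum_i\chi_iz_i\Big\|=\Big\|\sum_i(\chi_i-\chi)z_i\Big\|\le\frac1r\sum_i\|z_i\|.
\]
Consequently,
\[
\pi(e_j1_{A_k})\le\sum_i\pi(\chi_ie_i)\le\sum_i\pi\big(x_i1_{[T^{r-1}A_k]_i}\big)+\frac{n\kappa}r\sum_i\|z_i\| .
\]
Repeated use of Lemma 2.2 gives $[T^{r-1}A_k]_i\downarrow\emptyset$. By Lemma 4.1, the first sum on the right tends to $0$ as $k\to\infty$. Since $r$ is arbitrary and $e_j$ is bounded away from zero, $\pi(A_k)\to0$.

Thus the restriction of $\pi$ to each $L_j$ has an integrable density $g_j$. For each good $h$, the family $(g_j^h)_j$ annihilates $\ker S^*$, so it equals $Sf^h$ for some $f^h\in L^1$. The price $f$ agrees with $\pi$ on $V$, and $(x,f)$ is an exact equilibrium.

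\emph{Necessity of closedness.} Let $g\in\prod_iL^1(\F_i)$ annihilate $\ker S^*$. Then so does $w=g+S(1+\sum_j|g_j|)$, and $w_i\ge1$. Take $e_i=\one$ and
\[
U_i(y)=\E\Big[w_iy^1+\sum_{h\ge2}y^h\Big].
\]
The sum of the utilities is the same at all allocations with $\sum_ix_i=\bar e$. By Remark 4.2, an exact equilibrium price satisfies $\pi=a_iU_i$ on $L_i$, with $a_i>0$. Looking at good 2, we see that every $a_i$ equals $\E[\pi^2]$. Hence $w=S(\pi^1/\E[\pi^2])$, and $g$ lies in the range of $S$.

\emph{Necessity of local finiteness.} If it fails, take $a,b,B,\psi$ from Lemma 2.2. Let $e_a^1=1+\psi$, let $e_j^1=1$ for $j\ne a$, and let $e_j^h=M:=2n+3$ for all $j$ and all $h\ge2$. Put
\[
U_j(y)=\E\Big[\sum_hy^h\Big]\quad(j\ne b),\qquad U_b(y)=\E\Big[\sum_hy^h+1_By^1\Big].
\]
Suppose that $(x,\pi)$ is an exact equilibrium, and scale $\pi$ so that $\max_ja_j=1$ in (3). For $h\ge2$,
\[
\sum_ja_j\E[x_j^h]=nM\,\E[\pi^h]\ge nM=\sum_j\E[x_j^h].
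\]
An agent with $a_j<1$ would therefore consume only good 1. He would spend at most $2(n+1)$, whereas his wealth is at least $M$. So $a_j=1$ for every $j$.

Now $x_b^1\le n$ on $B$, and $\E[\pi^1]\ge1+\mu(B)$ by (3) for agent $b$. Hence
\[
n(1+\mu(B))+\E[\pi^1\psi]\le\E[\pi^1\bar e^{\,1}]=\sum_j\E[x_j^1]+\E[1_Bx_b^1]\le n+\E[\psi]+n\mu(B).
\]
Thus $\E[(\E[\pi^1|\F_a]-1)\psi]\le0$. Since $\E[\pi^1|\F_a]\ge1$ and $\psi>0$, we get $\E[\pi^1]=1$, a contradiction. \qed

For two agents, closedness has an interpretation in terms of knowledge. The complement of $T^rA$ is the event that $\Omega\setminus A$ is mutual knowledge of order $r$. The argument below parallels the criterion for a sum of two algebras of continuous functions to be closed; see [11].

\head{Corollary 4.1} \textit{Let $n=2$ and $\ell\ge2$. Every economy with private endowments has an exact equilibrium if and only if the structure is locally finite and there is $r$ such that $T^{r+1}A=T^rA$ for all $A\in\F$.}

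\ihead{Proof} We show that the last condition is equivalent to the closedness of $L^\infty(\F_1)+L^\infty(\F_2)$.

Suppose that the sum is closed, and take $r>2\kappa$, with $\kappa$ as above. By (5), $\chi_1-\chi_2=v_1+v_2$ with $v_i\in L^\infty(\F_i)$ and $\|v_i\|<1/2$. The function $g=\chi_1-v_1=\chi_2+v_2$ is measurable for both agents. So $G=\{g>1/2\}$ satisfies $TG=G$ and $A\subseteq G\subseteq T^rA$. Hence $T^{r+1}A\subseteq G\subseteq T^rA$.

Conversely, suppose that the condition holds, so that $T^rA\in\F_1\cap\F_2$ for every $A$. Let $f_i\in L^\infty(\F_i)$ with $\|f_1+f_2\|\le1$. On $\{f_1\le t\}$ we have $f_2\ge-t-1$, and this extends to $[\{f_1\le t\}]_2$. Hence $T\{f_1\le t\}\subseteq\{f_1\le t+2\}$, and so $T^r\{f_1\le t\}\subseteq\{f_1\le t+2r\}$. The least $\F_1\cap\F_2$-measurable majorant $g$ of $f_1$ therefore satisfies $g\le f_1+2r$. In the decomposition $f_1+f_2=(f_1-g)+(f_2+g)$, both terms have norm at most $2r+1$. This uniform bound implies that the sum is closed. \qed

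The structures b) and c) of Example 2.1 violate the condition on $T$. With at least two goods, all their economies have an equilibrium, but some have no exact equilibrium.

\subsection*{4.5 Prices as Measures and Prices as Signals}

The preceding results show that integrable prices are too narrow a class when signals are continuous and noisy. It is enough to let null events have a price. Plans must then be specified in every state, although preferences still depend only on their $\mu$-equivalence classes.

\head{Theorem 4.5} \textit{Let $\Omega$ be a compact metric space and let $\mu$ be a Borel probability with full support. Let each $\F_i$ be generated by a continuous map $s_i$ from $\Omega$ onto a compact metric space $S_i$. Let the endowments be continuous and strictly positive, and the preferences standard. Call a bounded nonnegative Borel function of $s_i$, with values in $\R^\ell$, a plan of agent $i$. Then there are plans $x_i$ and a vector $\pi$ of finite nonnegative Borel measures on $\Omega$ such that:}

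\textit{1) $\sum_ix_i(\omega)\le\bar e(\omega)$ for every $\omega\in\Omega$;}

\textit{2) $\int x_i\cdot d\pi=\int e_i\cdot d\pi$ for every $i$;}

\textit{3) $\int y\cdot d\pi>\int e_i\cdot d\pi$ for every plan $y$ of agent $i$ whose class lies in $P_i(x)$.}

\ihead{Proof} Apply Lemma 3.1 with $C=\{0\}$. Let $V$ be the space of continuous functions $\Omega\to\R^\ell$, and let $Z_i$ consist of the nonnegative continuous functions of $s_i$. Let $Q$ be the set of vectors of nonnegative measures with total mass $1$. We obtain $\pi\in Q$ and a point $x$ in the weak* closure of the bounded convex set
\[
\Big\{z\in\prod_iZ_i:\ \sum_iz_i\le\bar e\text{ everywhere}\Big\}.
\]
By Mazur's theorem in $L^1$, some sequence $z^{(k)}$ in this set converges to $x$ almost surely. Choose the version $x_i=\liminf_kz_i^{(k)}$, taken coordinatewise at every state. It is a plan of agent $i$, and 1) holds because the lower limit is superadditive.

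Let $y$ be a plan whose class lies in $P_i(x)$, and put $\nu=\mu+\sum_h\pi^h$. Lusin's theorem, applied to the image of $\nu$ on $S_i$, gives a bounded sequence in $Z_i$ that converges to $y$ $\nu$-almost everywhere. By (P3), its terms eventually lie in $P_i(x)$. Dominated convergence then gives $\int y\cdot d\pi\ge\int e_i\cdot d\pi$.

Taking $y=x_i+t\one$, letting $t\to0$ and using 1), we obtain 2). Applying the inequality to $(1-1/k)y$ gives 3), since $\int e_i\cdot d\pi>0$. \qed

\ihead{Remark 4.5} Every economy in which the $\F_i$ are countably generated can be put in this form. Map each state to the list consisting of the endowments and the indicators of the generating events. Then take as the new state space the support of the law of this list in the corresponding compact product.\medskip

We finally return to the model of [10], in which agent $i$ may also use the price of the realized state, as in Radner [16]. For private values, the familiar argument from rational expectations theory removes every restriction on the information structure.

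\head{Proposition 4.2} \textit{Let $e\in\En$ and $U_i(y)=\E[u_i(\omega,y(\omega))]$. Suppose that $u_i$ is $\F_i$-measurable and integrable in $\omega$, and continuous, strictly concave and strictly increasing in the bundle. Then there are an integrable price $\pi\ge0$ and plans $x_i\in L_+$ with $\sum_ix_i=\bar e$, such that each $x_i$ is $\F_i\vee\sigma(\pi)$-measurable and optimal among the affordable plans in $L_+$.}

\ihead{Proof} The structure in which every agent knows $\F$ is locally finite, so it has an equilibrium $(x,\pi)$. By Remark 4.1, $\pi$ is strictly positive, markets clear exactly, and $x_i$ maximizes $a_iU_i-\pi$ on $L_+$. Comparing $x_i$ with rational constant bundles on arbitrary events, we see that $x_i(\omega)$ almost surely maximizes $c\mapsto a_iu_i(\omega,c)-\pi(\omega)\cdot c$ on $\R^\ell_+$. This function is continuous and strictly concave in $c$, and $\F_i\vee\sigma(\pi)$-measurable in $\omega$. Its unique maximizer is therefore $\F_i\vee\sigma(\pi)$-measurable. \qed

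In particular, the economies of Proposition 4.1 do have equilibria when the agents learn from prices.

\section*{5. Concluding Remarks}

For bounded plans, interior endowments, standard preferences and free disposal, existence with integrable prices is governed by the number of signal profiles that an agent considers possible. Existence always holds on a dense set of endowments. With at least two goods, it is guaranteed on a residual set exactly when that number is countable, and everywhere exactly when it is finite.

Three questions are not settled here. Our necessity results use two goods, and we give no characterization for one good. We have not characterized generic existence within the private profiles $\En_0$. Finally, when information depends on prices, we have treated only private values.

\begin{thebibliography}{99}

\bibitem{1} Angeloni, L., Martins-da-Rocha, V.F.: Large economies with differential information and without free disposal. Econ. Theory 38, 263--286 (2009)

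\bibitem{2} Arrow, K.J., Debreu, G.: Existence of an equilibrium for a competitive economy. Econometrica 22, 265--290 (1954)

\bibitem{3} Back, K.: Structure of consumption sets and existence of equilibria in infinite-dimensional spaces. J. Math. Econ. 17, 89--99 (1988)

\bibitem{4} Bewley, T.F.: Existence of equilibria in economies with infinitely many commodities. J. Econ. Theory 4, 514--540 (1972)

\bibitem{5} Borwein, J.M., Preiss, D.: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans. Amer. Math. Soc. 303, 517--527 (1987)

\bibitem{6} Br{\o}ndsted, A., Rockafellar, R.T.: On the subdifferentiability of convex functions. Proc. Amer. Math. Soc. 16, 605--611 (1965)

\bibitem{7} Florenzano, M.: On the existence of equilibria in economies with an infinite dimensional commodity space. J. Math. Econ. 12, 207--219 (1983)

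\bibitem{8} Gale, D., Mas-Colell, A.: An equilibrium existence theorem for a general model without ordered preferences. J. Math. Econ. 2, 9--15 (1975); Corrections, J. Math. Econ. 6, 297--298 (1979)

\bibitem{9} Herv\'es-Beloso, C., Martins-da-Rocha, V.F., Monteiro, P.K.: Equilibrium theory with asymmetric information and infinitely many states. Econ. Theory 38, 295--320 (2009)

\bibitem{10} Herv\'es-Beloso, C., Patriche, M.: A fixed point theorem and equilibria of abstract economies with w-upper semicontinuous set-valued maps. arXiv:1304.1033 (2013)

\bibitem{11} Khavinson, S.Ya.: Best Approximation by Linear Superpositions (Approximate Nomography). Amer. Math. Soc., Providence (1997)

\bibitem{12} Klishchuk, B.: New conditions for the existence of Radner equilibrium with infinitely many states. J. Math. Econ. 61, 67--73 (2015)

\bibitem{13} Luenberger, D.G.: Optimization by Vector Space Methods. Wiley, New York (1969)

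\bibitem{14} Podczeck, K., Tourky, R., Yannelis, N.C.: Working paper, University of Vienna (2008), as cited in [9]

\bibitem{15} Radner, R.: Competitive equilibrium under uncertainty. Econometrica 36, 31--58 (1968)

\bibitem{16} Radner, R.: Rational expectations equilibrium: generic existence and the information revealed by prices. Econometrica 47, 655--678 (1979)

\bibitem{17} Rockafellar, R.T., Wets, R.J.-B.: Stochastic convex programming: relatively complete recourse and induced feasibility. SIAM J. Control Optim. 14, 574--589 (1976)

\bibitem{18} Rockafellar, R.T., Wets, R.J.-B.: Measures as Lagrange multipliers in multistage stochastic programming. J. Math. Anal. Appl. 60, 301--313 (1977)

\bibitem{19} Rubinstein, A.: The electronic mail game: strategic behavior under ``almost common knowledge''. Amer. Econ. Rev. 79, 385--391 (1989)

\bibitem{20} Rudin, W.: Functional Analysis, 2nd edn. McGraw-Hill, New York (1991)

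\end{thebibliography}

\end{document}
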